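\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,fancybox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Shrink}{\textsc{Shrink}}
\newcommand{\Push}{\textsc{Push}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\intr}{int}

\title{Faster Affine Scaling Techniques for Parameter Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Wang, Garner, Leder and Zhang proved that cubic regularized Newton with affine scaling (CRNAS) finds an $\epsilon$-approximate second-order stationary point of a non-convex conic problem in $O(\epsilon^{-3/2})$ iterations. In this paper, we improve this bound exponentially, under the same assumption and for every cone. The assumption turns out to force a constant Hessian. We use this to design a descent method that needs $O(m\sqrt{\nu}\log(m\nu\Delta/\epsilon))$ Newton steps in expectation, where $m$ is the dimension, $\nu$ the barrier parameter and $\Delta$ the initial optimality gap. A deterministic version is also polylogarithmic in $1/\epsilon$. We then weaken the assumption to admit the analytic objectives of parameter estimation. On a bounded feasible set in any cone, $O(\epsilon^{-1/2})$ evaluations of the objective suffice. On polyhedral cones, CRNAS itself stops in $O(\epsilon^{-1/2})$ iterations. This rate is tight for CRNAS, and on polytopes one more logarithmic factor also gives dual feasibility.
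\end{abstract}

\section{Introduction}

Fitting a mathematical model to biological data usually means minimizing a non-convex loss over parameters that are non-negative, bounded, or sum to one. Practitioners run a local method from many starting points, so the cost of one local solve matters. Wu, Wang, Garner, Leder and Zhang \cite{WWG} designed \emph{cubic regularized Newton with affine scaling} (CRNAS) for this task. Their main theorem says that, under a scaled Lipschitz condition on the Hessian, CRNAS reaches an $\epsilon$-approximate second-order stationary point ($\epsilon$-SOSP) in $O(\epsilon^{-3/2})$ iterations.

The exponent $3/2$ is optimal for high-dimensional unconstrained problems with a Lipschitz Hessian \cite{CDHS}, so one might expect it to be final here as well. We show that it is not. Our main theorem keeps the hypothesis of \cite{WWG}, sharpens the curvature tolerance from $\sqrt\epsilon$ to $\epsilon$, and replaces $\epsilon^{-3/2}$ by $\log(1/\epsilon)$. The price is a polynomial factor in the dimension and the barrier parameter. The method, \emph{affine scaling with purification} (ASP), imitates an active-set method on a cone that is known only through its barrier.

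The proof begins by observing that the hypothesis of \cite{WWG} holds only for quadratic objectives, which may be indefinite. The likelihoods that motivated CRNAS satisfy a local form of it instead. They are also analytic, and for such objectives we lower the exponent from $3/2$ to $1/2$. For general cones we again use purification. For polyhedral cones, CRNAS needs no modification.

Section~\ref{sec:method} develops the method and states the complexity theorems; Section~\ref{sec:case} applies them to mixture models and shows that the bound for CRNAS is tight; Section~\ref{sec:conclusion} discusses limitations; the appendix contains the proofs.

\section{Methodology}\label{sec:method}
\subsection{Optimization Framework}

We consider the problem
\begin{equation}\label{eq:problem}
\min_{\theta\in\mathbb{R}^n} L(\theta)\quad\text{s.t.}\quad A\theta=b,\ \theta\in\K,
\end{equation}
where $\K$ is a closed, pointed, solid convex cone and $L$ is twice continuously differentiable. Write $\F=\{\theta\in\intr\K:A\theta=b\}$, $\N=\mathrm{Null}(A)$ and $m=\dim\N\ge1$. We are given $\theta^0\in\F$ and $\epsilon\in(0,1]$. We assume $L^*=\inf_\F L>-\infty$ and let $\Delta\ge\max\{\epsilon,L(\theta^0)-L^*\}$. The set $\F$ may be unbounded unless we say otherwise. As in \cite{WWG}, arithmetic is exact, and trust-region and cubic subproblems are solved exactly.

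Bounds of order $\epsilon^{-3/2}$ for \eqref{eq:problem} were also obtained by He and Lu \cite{HL} and by Dvurechensky and Staudigl \cite{DS}, whose stationarity notions include a dual feasibility requirement. Without constraints, He and Zhang \cite{HZ} recently reached $\tilde O(\epsilon^{-4/3})$ when the third derivative is also Lipschitz. These bounds are dimension-free, whereas ours depend on the dimension, which is typically small in parameter estimation. Zhou, Wang and Liang \cite{ZWL} gave asymptotic rates for unconstrained cubic regularization under a Kurdyka--\L ojasiewicz inequality. That Euclidean analysis does not cover affine scaling, whose metric degenerates at the boundary.

For quadratic objectives on polyhedra, Ye introduced second-order affine scaling \cite{Ye92} and found approximate KKT points in $\tilde O(1/\epsilon)$ iterations \cite{Ye98}. Tseng \cite{Tse} proved that the objective values of affine scaling converge linearly, at an instance-dependent rate. Polynomial time is known for quadratic programs with rational data under a spectral restriction on the Hessian \cite{Land}. Our main theorem allows any cone and any Hessian, and it involves no condition number.

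\subsection{Barrier Functions and Approximate Stationarity}

Let $B$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $\K$, so $\nu\ge1$. The Euclidean norm is $\|\cdot\|$, and
\[
\langle u,v\rangle_\theta=u^\top\nabla^2B(\theta)v,\qquad
\|v\|_\theta=\langle v,v\rangle_\theta^{1/2},\qquad
\|g\|_\theta^*=\max\{g^\top v:v\in\N,\ \|v\|_\theta\le1\}.
\]
Note that the dual norm is taken over feasible directions.

\begin{lemma}[\cite{NN}; see also Lemma 1 of \cite{HL}]\label{lem:barrier}
Let $\theta\in\intr\K$, $s_\theta=-\nabla B(\theta)$ and $v\in\mathbb{R}^n$.
\begin{enumerate}
\item[(i)] If $r=\|h\|_\theta<1$, then $\theta+h\in\intr\K$ and $(1-r)\|v\|_\theta\le\|v\|_{\theta+h}\le\|v\|_\theta/(1-r)$.
\item[(ii)] We have $s_\theta^\top\theta=\|\theta\|_\theta^2=\nu$, $|s_\theta^\top v|\le\sqrt\nu\|v\|_\theta$, and $\|u\|_\theta\le s_\theta^\top u$ for all $u\in\K$.
\end{enumerate}
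\end{lemma}

Let $y,z\in\intr\K$. If $y\pm v\in\K$, then (ii) gives $2\|v\|_z\le\|y+v\|_z+\|y-v\|_z\le2s_z^\top y$. Consequently,
\begin{equation}\label{eq:compare}
\|v\|_z\le\big(\nu+\sqrt\nu\|y-z\|_z\big)\|v\|_y\ \text{ for all }v,
\qquad \|v\|_z\le\nu\ \text{ if }z\pm v\in\K.
\end{equation}

A point $\theta\in\F$ is an \emph{$(\epsilon_g,\epsilon_H)$-SOSP} if
\[
\|\nabla L(\theta)\|_\theta^*\le\epsilon_g
\quad\text{and}\quad
v^\top\nabla^2L(\theta)v\ge-\epsilon_H\|v\|_\theta^2\ \text{ for all }v\in\N.
\]
The $\epsilon$-SOSP of \cite{WWG} is the case $(\epsilon,\sqrt\epsilon)$. We call it \emph{dual feasible} if some $s\in\nabla L(\theta)+\mathrm{Range}(A^\top)$ lies in the dual cone $\K^*$ and satisfies $s^\top[\nabla^2B(\theta)]^{-1}s\le\epsilon^2$. This stronger notion is the one in \cite{HL}. Without it, scaled conditions can hold near boundary points that are not KKT points \cite{CLS}. Whenever we use the weaker notion, we therefore also guarantee $L(\theta)\le L(\theta^0)$, as CRNAS does.

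\subsection{Cubic Regularized Newton with Affine Scaling}

CRNAS confines the cubic model of \cite{NP} to a Dikin ellipsoid. Given $M>0$ and $\alpha\in(0,1)$, it sets $\theta^{k+1}=\theta^k+p^k$, where $p^k$ solves
\begin{equation}\label{eq:crnas}
\min_{p\in\N,\ \|p\|_{\theta^k}\le1-\alpha}\ \nabla L(\theta^k)^\top p+\tfrac12p^\top\nabla^2L(\theta^k)p+\tfrac M6\|p\|_{\theta^k}^3.
\end{equation}
It stops, with $K=k+1$, as soon as $\|p^k\|_{\theta^k}<\eta$. We use the threshold
\[
\eta(\epsilon)=\min\big\{1-\alpha,\ \sqrt{\alpha\epsilon/M},\ \alpha^2\sqrt\epsilon/M\big\}.
\]
For fixed $M$, the analysis behind Theorem 2.2 of \cite{WWG} gives $K=O(1+\Delta\eta^{-3})$.

\subsection{Purification}

On a polyhedron, a quadratic can be handled by an active-set argument, as in the purification methods of linear programming \cite{KZ}. One moves along a Newton direction or a direction of non-positive curvature, and freezes the constraint that blocks the move. This ends after at most $m+1$ moves.

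A general cone can be arbitrarily close to having a face that it does not have, so we replace faces by a quantitative notion. We say that $y$ is \emph{$\rho$-thin on a subspace $U$ relative to $z$} if
\[
\|h\|_z\le\rho\|h\|_y\qquad\text{for all }h\in U.
\]
In words, the Dikin ellipsoid has contracted by the factor $\rho$ along $U$. The next lemma, proved in Appendix~\ref{app:sub}, provides two operations that do not involve $L$.

\begin{lemma}\label{lem:purify}
Let $z\in\F$, $\rho\in(0,1)$ and $T\ge1$. Let $U,W$ be subspaces of $\N$, and let $p\in\N$ be $\langle\cdot,\cdot\rangle_z$-orthogonal to $W$ with $\|p\|_z\le T$.
\begin{enumerate}
\item[(i)] $\Shrink(z,U,\rho)$ returns $y\in\F\cap(z+U)$ with $\|y-z\|_z\le10\nu$ that is $\rho$-thin on $U$ relative to $z$.
\item[(ii)] $\Push(z,W,p,\rho)$ returns $y=z+\tau p+w\in\F$ with $\tau\in[0,1]$, $w\in W$ and $\|y-z\|_z\le10\nu T$. Either $\tau=1$ (the push is \emph{complete}), or $\|p\|_z\ge1$ and $y$ is $\rho$-thin on $W+\spn\{p\}$ relative to $z$ (the push is \emph{blocked}).
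\end{enumerate}
Let $\ell=\log(2m\nu T/\rho)$. Each operation takes $O(\sqrt\nu\,\ell)$ Newton steps in expectation with a randomized procedure that is always correct, and $O(m^2\sqrt\nu\,\ell^2)$ Newton steps deterministically.
\end{lemma}

Here a Newton step evaluates $\nabla B$ and $\nabla^2B$ and solves a linear system of order at most $m$.

\subsection{Affine Scaling with Purification (ASP)}

Suppose $\nabla^2L$ is a constant matrix $Q$. ASP maintains a subspace $W$ of directions that have almost no influence on $L$ at the scale of the Dikin ellipsoid. Each round either terminates or adds one direction to $W$.

\medskip
\noindent\shadowbox{\begin{minipage}{0.95\textwidth}
{\bf Affine Scaling with Purification (ASP)}
\begin{description}
\item[Step 0:] Set $k=0$, $W=\{0\}$, and
\[
T=\frac{2^{12}\nu\Delta}{\epsilon},\qquad R=10\nu T,\qquad
\delta=\frac{\epsilon}{320\nu^2R^2},\qquad \rho=\frac{\delta}{180\nu R\Delta}.
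\]
\item[Step 1:] Let $z$ minimize $L$ over $\{\theta^k+h:h\in\N,\ \|h\|_{\theta^k}\le1/2\}$, with trust-region multiplier $\lambda$ as in \eqref{eq:tr}. If $\lambda\le\epsilon/4$, return $z$.
\item[Step 2:] Let $V$ be the $\langle\cdot,\cdot\rangle_z$-orthogonal complement of $W$ in $\N$. Let $p$ minimize $q(v)=\nabla L(z)^\top v+\frac12v^\top Qv$ over $\{v\in V:\|v\|_z\le T\}$, and put $U=W+\spn\{p\}$.
\item[Step 3:] If $\|p\|_z=T$ and $q(p)\ge-2\Delta$, let $y=\Shrink(z,U,\rho)$. Otherwise let $y=\Push(z,W,p,\rho)$, and return $y$ if the push is complete.
\item[Step 4:] Set $\theta^{k+1}=y$ and $W=U$, increase $k$ by one, and go to Step 1.
\end{description}
\end{minipage}}

\subsection{Overview of the Complexity Analysis}

The hypothesis of \cite{WWG} is the following.

\begin{assumption}\label{as:global}
There is $\beta\ge0$ such that, for all $x,y\in\intr\K$ and $v\in\mathbb{R}^n$,
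\begin{equation}\label{eq:lip}
\big|v^\top\big(\nabla^2L(y)-\nabla^2L(x)\big)v\big|\le\beta\|y-x\|_x\|v\|_x^2.
\end{equation}
\end{assumption}

\begin{lemma}\label{lem:rigid}
Assumption~\ref{as:global} holds if and only if $\nabla^2L$ is constant on $\intr\K$.
\end{lemma}

Thus ASP applies to every problem covered by Theorem 2.2 of \cite{WWG}. Our main theorem is proved in Appendix~\ref{app:asp}.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:global} holds, and let $\Lambda=\log(2m\nu\Delta/\epsilon)$. Within $m+1$ rounds, ASP returns an $(\epsilon,\epsilon)$-SOSP $\hat\theta$, and hence an $\epsilon$-SOSP, with $L(\hat\theta)\le L(\theta^0)$. It solves at most $2m+2$ trust-region subproblems, and its number of Newton steps is
\[
O\big(m\sqrt\nu\,\Lambda\big)\ \text{ in expectation},\qquad\text{or}\qquad
O\big(m^3\sqrt\nu\,\Lambda^2\big)\ \text{ deterministically}.
\]
The implied constants are absolute.
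\end{theorem}

A valid $\Delta$ need not be known. The cost bounds hold whatever value is supplied, and the output can be tested. Trying $\Delta=2^{2^i}\epsilon$ for $i=1,2,\dots$ therefore costs at most $O(1+\log\Lambda)$ runs.

To cover non-quadratic objectives, we localize the hypothesis as in \cite{HL}.

\begin{assumption}\label{as:local}
Inequality \eqref{eq:lip} holds for all $v\in\N$ and all $x,y\in\F$ with $\|y-x\|_x\le1-\alpha$.
\end{assumption}

If $\F$ has finite diameter $D$, then $\|v\|\le D\|v\|_\theta$ for $v\in\N$ and $\theta\in\F$. In that case Assumption~\ref{as:local} holds for every $L$ that is analytic near the closure of $\F$. Appendix~\ref{app:analytic} combines purification with cubic regularization to prove the following.

\begin{theorem}\label{thm:analytic}
Suppose $\F$ is bounded and $L$ is real analytic on a neighborhood of its closure. The cone $\K$ is arbitrary. For all sufficiently small $\epsilon$, a deterministic algorithm returns an $\epsilon$-SOSP $\hat\theta$ with $L(\hat\theta)\le L(\theta^0)$, using $O(\epsilon^{-1/2})$ evaluations of $(\nabla L,\nabla^2L)$ and $O(\epsilon^{-1/2}\log^2(1/\epsilon))$ Newton steps. The implied constants depend on the problem.
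\end{theorem}

For polyhedral cones we can say more. Consider polyhedra $\{\theta:A\theta=b,\ G\theta\ge d\}$, with matrices of fixed size, and $C^2$ objectives on $\{\theta:A\theta=b,\ G\theta>d\}$. We call a collection of such problems a \emph{subanalytic family} if $A,b,G,d$ are globally subanalytic functions of a finite-dimensional parameter, and $L$ is globally subanalytic jointly in that parameter and $\theta$; see \cite{DM}. Polynomials of a given degree, with arbitrary coefficients and constraint data, form such a family. So do least-squares fits of a fixed analytic model on a compact box, with arbitrary observations.

\begin{theorem}\label{thm:poly}
Let $\K=\{\theta:G\theta\ge0\}$, where $G$ has no zero row. Suppose that \eqref{eq:problem} belongs to a subanalytic family and satisfies Assumption~\ref{as:local}.
\begin{enumerate}
\item[(a)] If $M\ge2\beta$ and $\eta=\eta(\epsilon)$, then CRNAS stops at an $\epsilon$-SOSP after
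\[
K\le C\big(\eta^{-1}+\log(2+\Delta/M)\big)
\]
iterations. The constant $C$ depends only on the family, $\nu$ and $\alpha$.
\item[(b)] Let $\F$ be bounded, $\mu=\epsilon/(4\sqrt\nu)$, $M\ge2\beta+\alpha^{-2}$ and $\eta=\eta(\mu)$. Then CRNAS applied to $L+\mu B$ stops at a dual feasible $\epsilon$-SOSP of \eqref{eq:problem} after
\[
K\le C'\epsilon^{-1/2}\Big(\log\frac{2+\Delta}{\epsilon}+B(\theta^0)-\inf_\F B\Big)
\]
iterations. The constant $C'$ depends only on the family, $\nu$, $\alpha$ and $M$.
\end{enumerate}
\end{theorem}

Part (a) replaces $\eta^{-3}$ by $\eta^{-1}$, and the factor $\Delta$ by an additive logarithm. It needs no nondegeneracy. The proof is in Appendix~\ref{app:crnas}.

\section{Case Studies}\label{sec:case}
\subsection{Heterogeneous Population Models}

The deterministic models fitted in \cite{WWG} are constant multiples of the logistic and Hill mixtures
\[
\sum_{i=1}^S\frac{p_i}{1+e^{-g_it+c_i}}
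\qquad\text{and}\qquad
\sum_{i=1}^Sp_ie^{g_it}\Big(b_i+\frac{(1-b_i)\mathcal{E}_i}{\mathcal{E}_i+d^{n_i}}\Big)^t.
\]
In the Hill mixture the times $t$ are non-negative integers, and the bracket equals $1$ at dose $d=0$. Both models are analytic near any compact parameter box, provided $\mathcal{E}_i\ge0$. Fix such a box and the experimental design. The squared error is a polynomial in the observations and the model values, so these problems form a subanalytic family. By Theorem~\ref{thm:poly}, CRNAS needs $O(\epsilon^{-1/2})$ iterations from every starting point. The observations enter the bound only through $M$ and $\log(2+\Delta/M)$.

\subsection{A Tight Example}

Take $\K=\mathbb{R}_+$, $B(\theta)=-\log\theta$ and $L(\theta)=\theta$. A point is an $\epsilon$-SOSP exactly when $\theta\le\epsilon$. With $x_k=\sqrt{M/(2\theta^k)}$, CRNAS gives $\theta^{k+1}=(1-r_k)\theta^k$, where $r_k=\min\{1-\alpha,1/x_k\}$. Hence $\theta^{k+1}\ge\alpha\theta^k$ and $x_{k+1}\le x_k/(1-r_k)\le x_k+1/\alpha$. Reaching an $\epsilon$-SOSP thus takes at least
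\[
\max\Big\{\alpha\big(\sqrt{M/(2\epsilon)}-x_0\big),\ \frac{\log(\theta^0/\epsilon)}{\log(1/\alpha)}\Big\}
\]
iterations. Both terms in Theorem~\ref{thm:poly}(a) are therefore necessary.

\section{Conclusion}\label{sec:conclusion}

Under the hypothesis of \cite{WWG}, the cost of descending to an $\epsilon$-SOSP is logarithmic in $1/\epsilon$ on every cone. For analytic objectives on bounded sets, the exponent is at most $1/2$.

Three limitations should be kept in mind. First, we claim no better exponent under Assumption~\ref{as:local} alone. Second, the constants in Theorems~\ref{thm:analytic} and \ref{thm:poly} are not explicit and may grow quickly with the dimension. Third, purification relies on the absence of a dual feasibility requirement in the definition of \cite{WWG}. A bound like Theorem~\ref{thm:main} is not to be expected with that requirement, because finding KKT points of box-constrained quadratic programs is CLS-complete \cite{FGHS}. We have not tested the new algorithms numerically.

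\appendix
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section{Appendix}

We use the trust-region optimality conditions \cite{MS} throughout. Let $V$ be a subspace with an inner product and norm $|\cdot|$. If $p$ minimizes $q(v)=g^\top v+\frac12v^\top Qv$ over a sphere in $V$ centered at $0$, then there is $\lambda\in\mathbb{R}$ with
\begin{equation}\label{eq:tr}
(g+Qp)^\top v=-\lambda\langle p,v\rangle,\qquad v^\top Qv\ge-\lambda|v|^2\qquad(v\in V).
\end{equation}
For a ball the same holds with $\lambda\ge0$, and $\lambda=0$ if $p$ is interior. In both cases $a:=-g^\top p=p^\top Qp+\lambda|p|^2$ is non-negative, and
\begin{equation}\label{eq:ray}
q(\tau p)=-a\big(\tau-\tfrac12\tau^2\big)-\tfrac12\lambda\tau^2|p|^2\qquad(\tau\in\mathbb{R}).
\end{equation}

\subsection{Complexity Analysis of ASP}\label{app:asp}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Logarithmic homogeneity gives $\|v\|_{tx}=\|v\|_x/t$. Applying \eqref{eq:lip} to the points $tx$ and $y$ yields
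\[
\big|v^\top\big(\nabla^2L(y)-\nabla^2L(tx)\big)v\big|\le\beta t^{-2}\|y/t-x\|_x\|v\|_x^2.
\]
The right side vanishes as $t\to\infty$. So $\nabla^2L(y)=\lim_{t\to\infty}\nabla^2L(tx)$, which does not depend on $y$. The converse is immediate.
\end{proof}

We measure the influence of a direction on $L$ by the seminorm
\[
I_\theta(w)=|\nabla L(\theta)^\top w|+\|Qw\|_\theta^*.
\]
Let $x,y\in\F$ satisfy $\|y-x\|_x\le c$ and $\|\cdot\|_x\le c'\|\cdot\|_y$, with $c'\ge1$. Since $\nabla L(y)=\nabla L(x)+Q(y-x)$,
\begin{equation}\label{eq:transfer}
I_y(w)\le(c+c')I_x(w).
\end{equation}

\begin{lemma}\label{lem:round}
Suppose round $k$ starts with $L(\theta^k)\le L(\theta^0)$, $\dim W=k$, and $I_{\theta^k}(w)\le\delta\|w\|_{\theta^k}$ for all $w\in W$. Then either it returns an $(\epsilon,\epsilon)$-SOSP of value at most $L(\theta^0)$, or round $k+1$ starts with the same three properties.
\end{lemma}

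\begin{proof}
\emph{Step 1.} Put $g=\nabla L(z)$. We have $\|\cdot\|_{\theta^k}\le2\|\cdot\|_z$, so \eqref{eq:tr} and \eqref{eq:ray} show that $z$ is a $(\lambda,4\lambda)$-SOSP with $L(z)\le L(\theta^k)-\lambda/8$. This settles the case $\lambda\le\epsilon/4$. Otherwise $L(z)\le L(\theta^k)-\epsilon/32$ and $\lambda\le8\Delta$. Using also \eqref{eq:transfer}, we get
\begin{equation}\label{eq:atz}
\|g\|_z^*\le8\Delta,\qquad v^\top Qv\ge-32\Delta\|v\|_z^2\ \ (v\in\N),\qquad I_z(w)\le5\delta\|w\|_z\ \ (w\in W).
\end{equation}
Let $\lambda'\ge0$ be the multiplier in Step 2.

\emph{Descent.} In every case $y=z+\tau p+w$ with $w\in W$ and $\|y-z\|_z\le R$. Thus \eqref{eq:compare} gives $\|\cdot\|_z\le2\nu R\|\cdot\|_y$. By orthogonality, $\|w\|_z$ and $\|\tau p+w/2\|_z$ are at most $R$, so
\begin{equation}\label{eq:error}
|L(y)-L(z)-q(\tau p)|=|g^\top w+w^\top Q(\tau p+w/2)|\le5\delta R^2\le\epsilon/64.
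\end{equation}
After \Push, we have $\tau\in[0,1]$, and $q(\tau p)\le0$ by \eqref{eq:ray}. After \Shrink, we have $|\tau|\le10\nu/T\le1$, and $q(p)\ge-2\Delta$ gives $a\le4\Delta$ in \eqref{eq:ray}. Hence $q(\tau p)\le6\Delta|\tau|\le\epsilon/64$. In both cases $L(y)\le L(z)+\epsilon/32\le L(\theta^k)$.

\emph{A complete push.} If $\|p\|_z=T$, then $q(p)<-2\Delta$ by the test in Step 3, and \eqref{eq:error} gives $L(y)<L^*$. This is impossible, so $\lambda'=0$. Write $h\in\N$ as $v+w'$, with $v\in V$ and $w'\in W$. By \eqref{eq:tr} and \eqref{eq:atz},
\begin{align*}
|\nabla L(y)^\top h|&=|(g+Qp)^\top w'+w^\top Qh|\le5\delta(T+R)\|h\|_z\le20\delta\nu R^2\|h\|_y,\\
h^\top Qh&=v^\top Qv+w'^\top Q(h+v)\ge-10\delta\|h\|_z^2\ge-40\delta\nu^2R^2\|h\|_y^2.
\end{align*}
The choice of $\delta$ makes $y$ an $(\epsilon,\epsilon)$-SOSP.

\emph{The remaining cases.} Now $\|p\|_z\ge1$, so $\dim U=k+1$, and $y$ is $\rho$-thin on $U$ relative to $z$. The identity $\lambda'\|p\|_z^2=-g^\top p-p^\top Qp$ and \eqref{eq:atz} give $\lambda'\le40\Delta$. Put $e=p/\|p\|_z$. Then $|v^\top Qe|\le48\Delta\|v\|_z$ for $v\in V$ by \eqref{eq:tr}, and $|v^\top Qe|\le5\delta\|v\|_z$ for $v\in W$ by \eqref{eq:atz}. It follows that $I_z(e)\le56\Delta+5\delta$, and so $I_z(h)\le60\Delta\|h\|_z$ on $U$. Finally, \eqref{eq:transfer} and thinness give
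\[
I_y(h)\le3\nu R\cdot60\Delta\cdot\rho\|h\|_y=\delta\|h\|_y\qquad(h\in U).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypotheses of Lemma~\ref{lem:round} hold for $k=0$. Since $\dim W\le m$, there are at most $m+1$ rounds. Each solves at most two trust-region subproblems and calls Lemma~\ref{lem:purify} at most once, with $\ell=O(\Lambda)$.
\end{proof}

\subsection{Solving the Purification Subproblem}\label{app:sub}

Both operations minimize a slightly perturbed linear function. The perturbation isolates the minimizer, in the spirit of \cite{MVV} and of lexicographic perturbation in linear programming.

Let $P\subset\mathbb{R}^k$ be a compact convex set that contains the unit ball, lies in the ball of radius $R$ about $0$, and has a $(\nu+1)$-self-concordant barrier. Define the cap
\[
P(c,\gamma)=\{u\in P:c^\top u\le\min_{u'\in P}c^\top u'+\gamma\}.
\]
We quote the complexity of two-phase path following \cite[Section 3.2]{NN}, \cite[Section 2.4]{Ren}. For $\|c\|\le7\nu$ and $\gamma\in(0,1]$, it starts from $0$ and finds a point of $P(c,\gamma)\cap\intr P$ in $O(\sqrt\nu\log(2\nu R/\gamma))$ Newton steps.

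\begin{lemma}\label{lem:isolate}
Let $\|c\|\le6\nu$ and $\rho\in(0,1)$, and let $J$ be the least power of two with $J\ge8kR/\rho$.
\begin{enumerate}
\item[(i)] If $\xi$ is uniform on $[-\frac1{2k},\frac1{2k}]^k$ and $\gamma=1/(2kJ^2)$, then $P(c+\xi,\gamma)$ has diameter at most $\rho$ with probability at least $1/2$.
\item[(ii)] Let $\gamma=J^{-3k-1}$. A vector $\xi$ with $\|\xi\|\le1/2$, for which $P(c+\xi,\gamma)$ has diameter at most $\rho$, can be found deterministically in $O(k^2\sqrt\nu\log^2(\nu J))$ Newton steps.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a vector $c'$, a coordinate vector $e_i$, and $h>0$. The function $\psi(t)=\min_{u\in P}(c'+te_i)^\top u$ is $R$-Lipschitz. Put $d(t)=(\psi(t+h)-\psi(t))/h$, so that $|d|\le R$. For $u,u'\in P(c'+te_i,\gamma)$,
\[
\psi(t+h)\le\psi(t)+\gamma+hu_i,\qquad\psi(t-h)\le\psi(t)+\gamma-hu_i'.
\]
Adding these shows that the width of the cap in coordinate $i$ is at most
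\begin{equation}\label{eq:width}
d(t-h)-d(t)+2\gamma/h.
\end{equation}

(i) Take $h=1/(2kJ)$ and $t=\xi_i$, and condition on the other coordinates of $\xi$. The integral of $d(t-h)-d(t)$ over any interval is at most $2Rh$. Hence the expected width is at most $2kRh+2\gamma/h=(R+2)/J\le3\rho/(8k)$. The diameter is at most the sum of the $k$ widths, and Markov's inequality finishes the proof.

(ii) We choose $\xi_1,\dots,\xi_k$ in turn. At stage $i$, take $c'=c+\sum_{j<i}\xi_je_j$, $h=J^{-3i}$ and $\gamma_i=h/J$. Path following gives estimates $\tilde d_l$ of $d(lh)$, for $0\le l\le J$, with error at most $1/J$. We compute each estimate only when it is needed.

Bisect the index interval $[0,J]$ repeatedly, keeping the half across which $\tilde d$ drops less. After $\log_2J$ bisections we have an index $l$ with
\[
\tilde d_{l-1}-\tilde d_l\le(\tilde d_0-\tilde d_J)/J\le(2R+2)/J.
\]
Set $\xi_i=lh\le J^{1-3i}$. By \eqref{eq:width}, the cap $P_i=P(c'+\xi_ie_i,\gamma_i)$ has width at most $(2R+6)/J\le\rho/k$ in coordinate $i$.

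For $i<k$, the later perturbations change the difference of any two objective values on $P$ by at most $2R\sum_{j>i}\xi_j\le4RJ^{-2-3i}\le\gamma_i/2$. Also $\gamma=\gamma_k\le\gamma_i/2$. So $P(c+\xi,\gamma)$ lies in every $P_i$ and has diameter at most $\rho$. Moreover $\|\xi\|\le2J^{-2}\le1/2$. We solved $O(k\log J)$ linear problems, each in $O(k\sqrt\nu\log(\nu J))$ Newton steps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:purify}]
\Shrink\ returns $z$ if $U=\{0\}$, and \Push\ returns $z+p$ if $\|p\|_z<1$. In the other cases, make the following choices. For \Shrink, let $\sigma=0$ and let $e\in U$ be any vector with $\|e\|_z=1$. For \Push, let $U=W+\spn\{p\}$, $\sigma=5\nu$ and $e=p/\|p\|_z$.

Identify $(U,\|\cdot\|_z)$ with Euclidean $\mathbb{R}^k$, and set
\[
R=10\nu T+1,\qquad P=\{u\in U:z+u\in\K,\ \|u\|_z\le R\},\qquad c^\top u=s_z^\top u-\sigma\langle e,u\rangle_z.
\]
Then $\|c\|\le6\nu$, and $P$ contains the unit ball and has the barrier $B(z+u)-\log(R^2-\|u\|_z^2)$. Take $\xi$ and $\gamma$ from Lemma~\ref{lem:isolate}, and compute $u\in P(c+\xi,\gamma/2)\cap\intr P$. Then $z+u\in\F$.

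Lemma~\ref{lem:barrier}(ii) gives $\|u\|_z\le\|z+u\|_z+\sqrt\nu\le s_z^\top u+2\nu$. Comparing $u$ with $e\in P$, we find
\[
\tfrac12\|u\|_z-2\nu-\sigma\langle e,u\rangle_z\le(c+\xi)^\top u\le(c+\xi)^\top e+1\le3\nu-\sigma.
\]
So $\|u\|_z\le10\nu$ for \Shrink, and $\|u\|_z\le10\nu\langle e,u\rangle_z$ for \Push. If $\langle e,u\rangle_z\ge\|p\|_z$ in \Push, return $y=z+(\|p\|_z/\langle e,u\rangle_z)u$. This point lies between $z$ and $z+u$, and the push is complete.

In all other cases let $y=z+u$. Then $\|u\|_z\le R-1$, and for \Push\ we have $\tau=\langle e,u\rangle_z/\|p\|_z\in[0,1)$. Suppose $y$ is not $\rho$-thin on $U$. After rescaling, there is $h\in U$ with $\|h\|_y\le1$ and $\rho<\|h\|_z\le1$. Both points $u\pm h$ lie in $P$. Their midpoint is $\gamma/2$-optimal, so both lie in $P(c+\xi,\gamma)$, whose diameter then exceeds $\rho$.

This cannot happen in the deterministic version. In the randomized version, we test thinness by an eigenvalue computation and redraw $\xi$ on failure. The expected number of draws is at most two. The step counts follow from $\log(\nu J)=O(\ell)$.
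\end{proof}

\subsection{Complexity Analysis of CRNAS}\label{app:crnas}

The first lemma extends the one-step estimates of \cite{WWG} to steps that reach the boundary of the ellipsoid. Write $r_k=\|p^k\|_{\theta^k}$.

\begin{lemma}\label{lem:step}
Suppose Assumption~\ref{as:local} holds and $M\ge2\beta$. There is $\gamma_k\ge Mr_k^2/2$, with equality if $r_k<1-\alpha$, such that
\[
L(\theta^k)-L(\theta^{k+1})\ge\gamma_kr_k/3,\qquad
\|\nabla L(\theta^{k+1})\|_{\theta^{k+1}}^*\le2\gamma_k/\alpha.
\]
If $r_k<\eta(\epsilon)$, then $\theta^{k+1}$ is an $\epsilon$-SOSP.
\end{lemma}

\begin{proof}
Put $r=r_k$. If $r=0$, then $\theta^k$ is a $(0,0)$-SOSP and we take $\gamma_k=0$. Otherwise $p^k$ minimizes the quadratic part of \eqref{eq:crnas} on the sphere of radius $r$, so \eqref{eq:tr} holds. The derivative of the model along $\tau p^k$ at $\tau=1$ is $(Mr/2-\lambda)r^2$. It is non-positive, and it is zero if $r<1-\alpha$. Set $\gamma_k=\lambda r$, and note that $\beta r\le\lambda$.

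By Assumption~\ref{as:local}, the Taylor errors in the value, gradient and Hessian are at most $\beta r^3/6$, $\beta r^2/2$ and $\beta r$, in the norms at $\theta^k$. With \eqref{eq:ray}, the decrease is at least $\lambda r^2/2-\beta r^3/6\ge\lambda r^2/3$. With \eqref{eq:tr} and $\|\cdot\|_{\theta^k}\le\|\cdot\|_{\theta^{k+1}}/\alpha$, the new point is a $(2\lambda r/\alpha,\,2\lambda/\alpha^2)$-SOSP. If $r<\eta(\epsilon)$, then $\lambda=Mr/2$, and these tolerances are at most $\epsilon$ and $\sqrt\epsilon$.
\end{proof}

Next we show that points with a small scaled gradient take few objective values. Euclidean statements of this kind are due to Yomdin \cite{Yom}, and the idea of following a curve through the level sets is used in \cite{DK}. Here the curve may have infinite length in the barrier metric, and we use polynomial boundedness in place of a length bound.

For a member of a subanalytic family, with polyhedron $X$, define
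\[
\omega(\theta)=\sup\{\nabla L(\theta)^\top h:\theta\pm h\in X\},\qquad
S(\gamma)=\{L(\theta):A\theta=b,\ G\theta>d,\ \omega(\theta)\le\gamma\}.
\]
In the setting of Theorem~\ref{thm:poly}, \eqref{eq:compare} gives $\omega(\theta)\le\nu\|\nabla L(\theta)\|_\theta^*$.

\begin{lemma}\label{lem:sard}
Each subanalytic family has a constant $C_0$ with the following property. For every member and every $\gamma>0$, the set $S(\gamma)$ is covered by at most $C_0$ closed intervals of length at most $C_0\gamma$.
\end{lemma}

\begin{proof}
Globally subanalytic sets form an o-minimal structure \cite{DM}, so definable choice and $C^1$ cell decomposition are available. The structure is polynomially bounded: every definable function of one variable is $O(x^N)$ as $x\to\infty$, for some $N$.

For $t\in S(\gamma)$, choose $\theta(t)$ with $L(\theta(t))=t$ and $\omega(\theta(t))\le\gamma$. Make this choice definably in $t$, $\gamma$ and the member. Let $u(t)=G\theta(t)-d>0$. Cell decomposition splits $S(\gamma)$ into a uniformly bounded number of points and open intervals. On each interval, $\theta$ is $C^1$ and a single index $i$ maximizes $|u_i'|/u_i$.

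Here $\theta\pm s\theta'\in X$ whenever $s\ge0$ and $s|u_i'|\le u_i$. Since $\nabla L(\theta)^\top\theta'=1$, every such $s$ is at most $\gamma$. Therefore
\begin{equation}\label{eq:growth}
\gamma|u_i'(t)|\ge u_i(t).
\end{equation}

Consider all members, all $\gamma$ and $i$, and all intervals $[t,t']\subset S(\gamma)$ on which $u_i$ is $C^1$ and satisfies \eqref{eq:growth}. Let $Z$ be the set of the resulting pairs
\[
(x,y)=\Big(\frac{t'-t}{\gamma},\ \max\Big\{\frac{u_i(t')}{u_i(t)},\frac{u_i(t)}{u_i(t')}\Big\}\Big).
\]
The set $Z$ is definable. As $u_i'$ cannot change sign, integrating \eqref{eq:growth} gives $y\ge e^x$ on $Z$. If $x$ were unbounded on $Z$, then $x\mapsto\inf\{y:(x,y)\in Z\}$ would be a definable function on a half-line that is at least $e^x$. This contradicts polynomial boundedness. So $(t'-t)/\gamma$ is uniformly bounded, as required.
\end{proof}

\begin{lemma}\label{lem:count}
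Fix a member of a subanalytic family and $c_1>0$. Consider a sequence of moves $x_k\to y_k$ in $\{A\theta=b,\ G\theta>d\}$, with numbers $\gamma_k>0$ and $r_k\in(0,1]$, such that
\[
L(x_k)-L(y_k)\ge\gamma_kr_k/6,\qquad\omega(y_k)\le c_1\gamma_k,\qquad L(x_{k+1})\le L(y_k).
\]
Then, for every $\gamma>0$, the sum of $r_k$ over the moves with $\gamma_k\in[\gamma,2\gamma)$ is at most $C_1:=C_0(1+12c_1C_0)$.
\end{lemma}

\begin{proof}
These moves end at values in $S(2c_1\gamma)$. Take those that end in one covering interval. All but the first also start in that interval, so their decreases add up to at most $2c_1C_0\gamma$. Their $r_k$ therefore add up to at most $12c_1C_0$, and the first move contributes at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}(a)]
By Lemma~\ref{lem:step}, the output is an $\epsilon$-SOSP, and Lemma~\ref{lem:count} applies to the non-final steps with $c_1=2\nu/\alpha$. These steps have $r_k\ge\eta$.

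A step with $r_k<1-\alpha$ has $\gamma_k=Mr_k^2/2$. For each $l\ge0$, at most $C_12^{-l/2}/\eta$ such steps satisfy $2^l\eta^2\le r_k^2<2^{l+1}\eta^2$. Summing over $l$ gives at most $4C_1/\eta$ steps.

A step with $r_k=1-\alpha$ has $M(1-\alpha)^2/2\le\gamma_k\le3\Delta/(1-\alpha)$. This range meets $O(\log(2+\Delta/M))$ dyadic intervals, and each accounts for at most $C_1/(1-\alpha)$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}(b)]
Implied constants may depend on the family, $\nu$, $\alpha$ and $M$. By Lemma~\ref{lem:barrier}(i), the function $\phi=L+\mu B$ satisfies Assumption~\ref{as:local} with constant $\beta+2\mu/\alpha^2\le M/2$. So Lemma~\ref{lem:step} applies to $\phi$.

\emph{The output.} We argue as in \cite{HL}. The output $\theta$ is a $\mu$-SOSP of $\phi$. By duality, some $s\in\nabla L(\theta)+\mathrm{Range}(A^\top)$ satisfies $|(s-\mu s_\theta)^\top v|\le\mu\|v\|_\theta$ for all $v\in\mathbb{R}^n$. Lemma~\ref{lem:barrier}(ii) then gives $s\in\K^*$ and $|s^\top v|\le\mu(1+\sqrt\nu)\|v\|_\theta\le\epsilon\|v\|_\theta$. The curvature tolerance for $L$ is $\sqrt\mu+\mu\le\sqrt\epsilon$.

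\emph{Where $L$ can increase.} Consider any finite initial segment of non-final steps. Write $L_k=L(\theta^k)$, $B_k=B(\theta^k)$ and $\bar\gamma=6\sqrt\nu\mu/\alpha$. Lemma~\ref{lem:barrier} gives $|B_{k+1}-B_k|\le\sqrt\nu r_k/\alpha$, and hence
\[
L_k-L_{k+1}\ge(2\gamma_k-\bar\gamma)r_k/6,\qquad
\omega(\theta^{k+1})\le3\nu\max\{\gamma_k,\bar\gamma\}/\alpha.
\]
Cover $S(3\nu\bar\gamma/\alpha)$ as in Lemma~\ref{lem:sard}, extend each interval by $\bar\gamma$ on both sides, and call the union $\U$. It is closed, has at most $C_0$ components, and has total length $O(\mu)$.

A step with $\gamma_k<\bar\gamma$ has $L_{k+1}\in\U$. A step that increases $L$ has $\gamma_k<\bar\gamma$ and $[L_k,L_{k+1}]\subset\U$. Consequently,
\begin{equation}\label{eq:noreturn}
t\notin\U\ \text{ and }\ L_k\le t\quad\Longrightarrow\quad L_l\le t\ \text{ for all }l\ge k.
\end{equation}
In particular $L_k\le L_0+O(\mu)$. Moreover, the indices $k$ with $L_k$ in a given component of $\U$ are consecutive.

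\emph{Counting.} Call step $k$ \emph{inner} if $L_k$ and $L_{k+1}$ lie in the same component of $\U$, and \emph{free} if neither lies in $\U$. At most $2C_0$ steps are of neither kind.

Free steps have $\gamma_k\ge\bar\gamma$. By \eqref{eq:noreturn}, they satisfy the hypotheses of Lemma~\ref{lem:count} with $c_1=3\nu/\alpha$. They also have $\gamma_k\le\max\{M/2,\ 6(\Delta+O(\mu))/(1-\alpha)\}$. So, with $\ell=\log((2+\Delta)/\epsilon)$, the steps that are not inner satisfy $\sum r_k=O(\ell)$. There are $O(\ell/\eta)$ of them, and together they change $B$ by $O(\ell)$.

Over the inner steps, $\sum(L_k-L_{k+1})=O(\mu)$, by telescoping within each component. Telescoping over all steps shows that the inner steps have $\sum(B_k-B_{k+1})\le B_0-\inf_\F B+O(\ell)$. Each decreases $\phi$ by at least $M\eta^3/6$, so their number is $O\big(\mu\eta^{-3}(\ell+B_0-\inf_\F B)\big)$. Since $\eta=\Omega(\sqrt\epsilon)$, the bound follows.
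\end{proof}

\subsection{A Version of ASP for Analytic Objectives}\label{app:analytic}

We now work in the setting of Theorem~\ref{thm:analytic}. Implied constants may depend on the problem, and $\epsilon$ is small. Let $D$ be the diameter of $\F$. Choose a polytope $Y$ whose interior contains the closure of $\F$, and near which $L$ is analytic.

Fix $M$ at least twice the constant in Assumption~\ref{as:local} and twice the Euclidean Lipschitz constant of $\nabla^2L$ on $Y$. The step $p$ below tends to zero uniformly as $M\to\infty$, so we may also assume that $\|p\|\le1$ and $z+p\in Y$. Fix $c>0$ with $\max\{DMc^2,D^2Mc\}\le1/2$.

\medskip
\noindent\shadowbox{\begin{minipage}{0.95\textwidth}
{\bf Cubic Regularized Newton with Purification}
\begin{description}
\item[Step 0:] Let $z$ be the result of one CRNAS step from $\theta^0$, and return it if it is an $\epsilon$-SOSP. Set $\kappa=\epsilon^2$, $\rho=\epsilon^{11}$ and $j=0$.
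\item[Step 1:] Let $a_1\le\dots\le a_m$ be the Euclidean semi-axis lengths of $\{h\in\N:\|h\|_z\le1\}$. Let $W$ be the span of the first $j$ axes and $V$ the span of the others. If $j<m$ and $a_{j+1}\le\kappa$, replace $z$ by the result of \Shrink\ on the span of the first $j+1$ axes, increase $j$ by one, and repeat Step 1.
\item[Step 2:] Let $p$ minimize $\nabla L(z)^\top p+\frac12p^\top\nabla^2L(z)p+\frac M6\|p\|^3$ over $V$, and let $y=\Push(z,W,p,\rho)$. If the push is blocked, set $z=y$, increase $j$ by one, and go to Step 1.
\item[Step 3:] If $\|p\|\le c\sqrt\epsilon$, return $y$. Otherwise set $z=\Shrink(y,W,\rho)$ and go to Step 1.
\end{description}
\end{minipage}}
\medskip

The axes are orthogonal in both inner products, so the call to \Push\ is valid. We call a pass \emph{regular} if it ends with the \Shrink\ of Step 3. Every other pass either increases $j$ or terminates.

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
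\emph{Thin directions.} Put $\delta=\epsilon^{10}$. After each update of $z$ in Steps 1--3, thinness gives a $j$-dimensional subspace on which $\|h\|\le D\rho\|h\|_z$. By the min--max principle, $a_j\le\delta$ whenever $j\ge1$.

In Step 2 we have $\|p\|_z\le1/\kappa$. Lemma~\ref{lem:purify} with $T=1/\kappa$, together with \eqref{eq:compare}, gives
\begin{equation}\label{eq:close}
\|y-z-\tau p\|=O(\delta/\kappa)=O(\epsilon^8),\qquad\|\cdot\|_z\le O(1/\kappa)\|\cdot\|_y.
\end{equation}
The \Shrink\ of Step 3 adds a vector of $W$ whose $y$-norm is at most $10\nu$. So \eqref{eq:close} also holds with its output in place of $y$.

\emph{Descent.} Put $r=\|p\|$, and let $\Pi$ be the Euclidean projection onto $V$. The argument of Lemma~\ref{lem:step}, with the Euclidean norm and $\lambda=Mr/2$, gives for $\tau\in[0,1]$
\begin{equation}\label{eq:euclid}
L(z+\tau p)\le L(z)-\tfrac16M\tau^2r^3,\qquad\|\Pi\nabla L(z+p)\|\le Mr^2,\qquad\Pi\nabla^2L(z+p)\Pi\succeq-Mr\Pi.
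\end{equation}
A regular pass therefore decreases $L$ by at least $Mr^3/6-O(\epsilon^8)=\Omega(\epsilon^{3/2})$. The other passes number at most $m+1$, and each increases $L$ by $O(\epsilon^2)$. Hence there are $O(\epsilon^{-3/2})$ regular passes. Step 0 never increases $L$, and if it does not terminate, it decreases $L$ by $\Omega(\epsilon^{3/2})$. So the output has value at most $L(\theta^0)$.

\emph{The output.} Suppose Step 3 returns $y$, and let $h\in\N$ have $\|h\|_y\le1$. Then $\|h\|\le D$, and by \eqref{eq:close} the $W$-component of $h$ has length $O(\epsilon^8)$. Now \eqref{eq:close} and \eqref{eq:euclid} give
\[
|\nabla L(y)^\top h|\le DMr^2+O(\epsilon^8)\le\epsilon,\qquad
h^\top\nabla^2L(y)h\ge-D^2Mr-O(\epsilon^8)\ge-\sqrt\epsilon.
\]

\emph{Counting.} Fix $j$. The regular passes with this value of $j$ are consecutive. Let them start at $z_0,\dots,z_t$, and index $W,V,\Pi,r$ accordingly.

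For $i<t$, a Euclidean unit vector of $V_{i+1}$ has $z_{i+1}$-norm at most $1/\kappa$, and hence $z_i$-norm $O(\kappa^{-2})$. Its $W_i$-component thus has length $O(\delta\kappa^{-2})=O(\epsilon^6)$. Since $\dim V_i=\dim V_{i+1}$, we get $\|\Pi_{i+1}-\Pi_i\|=O(\epsilon^6)$. As $t=O(\epsilon^{-3/2})$, it follows that $\|\Pi_i-\Pi_0\|=O(\epsilon^{9/2})$. Summing the steps, each $z_i$ is within $O(\epsilon^3)$ of its projection $\bar z_i$ onto $z_0+V_0$.

Consequently $\bar z_i\in\intr Y$. Because $r_i>c\sqrt\epsilon$, the estimates \eqref{eq:euclid} give, for $i<t$,
\[
L(\bar z_i)-L(\bar z_{i+1})\ge Mr_i^3/12,\qquad\|\Pi_0\nabla L(\bar z_{i+1})\|\le2Mr_i^2.
\]
The restrictions of $L$ to the affine slices of $Y$ form a subanalytic family. Apply Lemma~\ref{lem:count} on the slice $Y\cap(z_0+V_0)$, with $\gamma_i=Mr_i^2/2$ and $c_1=4\,\mathrm{diam}(Y)$. The dyadic sum in the proof of Theorem~\ref{thm:poly}(a), with $c\sqrt\epsilon$ in place of $\eta$, gives $t=O(\epsilon^{-1/2})$.

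There are at most $m+1$ values of $j$. Each pass evaluates $(\nabla L,\nabla^2L)$ at most once and takes $O(\log^2(1/\epsilon))$ Newton steps by Lemma~\ref{lem:purify}. This proves the theorem.
\end{proof}

\begin{thebibliography}{WWG+24}\small
\bibitem[arX26]{Land} The computational landscape of constrained cubic regularization and quadratic programming. arXiv:2612.28880, 2026.
\bibitem[CDHS20]{CDHS} Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem[CLS24]{CLS} H. Chen, J. Li, and A. M.-C. So. Spurious stationarity and hardness results for Bregman proximal-type algorithms. arXiv:2404.08073, 2024.
\bibitem[DK06]{DK} D. D'Acunto and K. Kurdyka. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. \emph{Bull. London Math. Soc.}, 38, 2006.
\bibitem[DM96]{DM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84, 1996.
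\bibitem[DS24]{DS} P. Dvurechensky and M. Staudigl. Barrier algorithms for constrained non-convex optimization. arXiv:2404.18724, 2024.
\bibitem[FGHS24]{FGHS} J. Fearnley, P. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. In \emph{STOC}, 2024.
\bibitem[HL23]{HL} Chuan He and Z. Lu. A Newton-CG based barrier method for finding a second-order stationary point of nonconvex conic optimization with complexity guarantees. \emph{SIAM J. Optim.}, 33, 2023. arXiv:2207.05697.
\bibitem[HZ26]{HZ} Chang He and S. Zhang. Proximal point Newton methods for nonconvex optimization. arXiv:2610.36256, 2026.
\bibitem[KZ88]{KZ} K. Kortanek and J. Zhu. New purification algorithms for linear programming. \emph{Naval Res. Logist.}, 35, 1988.
\bibitem[MS83]{MS} J. Mor\'e and D. Sorensen. Computing a trust region step. \emph{SIAM J. Sci. Stat. Comput.}, 4, 1983.
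\bibitem[MVV87]{MVV} K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7, 1987.
\bibitem[NN94]{NN} Y. Nesterov and A. Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem[NP06]{NP} Y. Nesterov and B. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.}, 108, 2006.
\bibitem[Ren01]{Ren} J. Renegar. \emph{A Mathematical View of Interior-Point Methods in Convex Optimization}. SIAM, 2001.
\bibitem[Tse04]{Tse} P. Tseng. Convergence properties of Dikin's affine scaling algorithm for nonconvex quadratic minimization. \emph{J. Global Optim.}, 30, 2004.
\bibitem[WWG+24]{WWG} C. Wu, N. Wang, C. Garner, K. Leder, and S. Zhang. Novel optimization techniques for parameter estimation. arXiv:2407.04235, 2024.
\bibitem[Ye92]{Ye92} Y. Ye. On affine scaling algorithms for nonconvex quadratic programming. \emph{Math. Program.}, 56, 1992.
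\bibitem[Ye98]{Ye98} Y. Ye. On the complexity of approximating a KKT point of quadratic programming. \emph{Math. Program.}, 80, 1998.
\bibitem[Yom83]{Yom} Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 264, 1983.
\bibitem[ZWL18]{ZWL} Y. Zhou, Z. Wang, and Y. Liang. Convergence of cubic regularization for nonconvex optimization under KL property. In \emph{NeurIPS}, 2018.
\end{thebibliography}

\end{document}
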